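# A Short Proof of the Learnability of Regular Formal Graph Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shoudai, Matsumoto and Suzuki proved that the regular formal graph system (FGS) languages of bounded degree and treewidth with the 1-finite context property (1-FCP) are identifiable in the limit, with polynomial time update, from positive data and membership queries. We give a short proof of this theorem under exactly their learning criterion. The proof combines Gold's enumeration with Pitt's delaying technique and applies to all regular FGS languages. We also give a separate, self-contained proof whose learner is distributional and does not delay.

## 1 Introduction

Identification in the limit, introduced by Gold [4], asks a learner to settle on a correct grammar after finitely many examples. A common efficiency requirement is that each update take time polynomial in the size of the data read so far. Distributional algorithms meet this requirement for several classes of context-free grammars by representing nonterminals with contexts and testing rules with membership queries [3,6,12].

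The formal graph systems of Uchida et al. [11] are logic programs whose arguments are graphs. Shoudai, Matsumoto and Suzuki [9, Theorem 1] used the distributional method to learn a class of FGS languages called 1-FCP-$\mathcal{RFGSL}(d,w)$. Their proof needs a polynomial bound on the number of graph contexts, a table of rule constructions, the parser of Chiang et al. [2], and arguments that correct rules appear and incorrect ones disappear. The extended version with Uchida [10] follows the same plan in detail for a larger class, without the treewidth bound.

In this paper we show that the theorem needs only one fact about graphs: membership in a regular FGS language is decidable, however slowly. The complete argument consists of Lemma 1, Algorithm 1 and the proof of Theorem 1. Its two ideas are classical, namely identification by enumeration [4] and spreading a long computation over many updates [8] (see also [1]). That they can be combined is folklore. Our contribution is to observe that this yields the theorem of [9] with none of its restrictions on degree, treewidth, normal form or contexts.

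The criterion of [9] allows such delay, but some authors exclude it (see the slides of [5]). For this reason, Sect. 4 proves the theorem of [9] again with a learner that builds its hypotheses from the examples and runs every test to completion. Theorem 1 does not depend on that section.

## 2 Preliminaries

We recall the definitions of [9,11]. Graphs are finite, with vertex labels in a finite alphabet $\Sigma$ and edge labels in a finite alphabet $\Lambda$. Languages are closed under isomorphism.

**Definition 1 (Term graph).** A *term graph* is a graph together with finitely many *hyperedges*. Each hyperedge has a variable and a nonempty list of distinct vertices, its *ports*, whose length is determined by the variable. A term graph is *ground* if it has no hyperedge. It is a *star* if it consists only of one hyperedge and its ports. The size $|g|$ is the total number of vertices, edges and hyperedges of $g$.

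A *fragment* $[f,\sigma]$ is a ground term graph $f$ with a list $\sigma$ of distinct vertices, also called ports. A *substitution* $\theta$ assigns to each variable a fragment with the matching number of ports. The graph $g\theta$ is obtained by replacing each hyperedge of $g$ with a fresh copy of the assigned fragment and identifying the ports in order. Identified vertices keep their labels from $g$.

**Definition 2 (Regular FGS).** A *regular FGS* $(S,\delta)$ has finitely many unary predicates $q$, each with a *pointer* $\delta(q)$, which is a list of distinct vertex labels. It has finitely many rules
$$q_0(g_0)\leftarrow q_1(g_1),\dots,q_m(g_m)\qquad(m\ge 0),$$
subject to the following conditions.

1. For $i\ge1$, $g_i$ is a star whose ports are labeled $\delta(q_i)$.
2. The variables of $g_1,\dots,g_m$ are distinct. The head $g_0$ has one hyperedge for each of them and no other hyperedge.
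3. Each label of $\delta(q_0)$ occurs exactly once in $g_0$, and no other pointer label occurs in $g_0$.

An *instance* of a rule is the result of applying one substitution to all its term graphs. The *derivable* atoms form the least set that contains the head of an instance whenever it contains the body. A *hypothesis* is a triple $H=(S,\delta,p)$, where $p$ is a predicate. Its language is
$$GL(H)=\{g\mid p(g)\text{ is derivable}\}.$$

In [9], derivability is defined through substitution and resolution. This gives the same ground atoms, since those operations can apply any instance and produce only clauses that hold in the least set above. As in [9], heads are connected, with hyperedges counted as connections, and we take them to be nonempty. All derivable graphs are then connected and nonempty.

**Lemma 1.** *There is an algorithm that, given a hypothesis $H=(S,\delta,p)$ and a ground term graph $g$, decides whether $g\in GL(H)$.*

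*Proof.* In an instance of a rule, each body graph $g_i\theta$ is, up to port labels, a substituted fragment and a subgraph of $g_0\theta$. Hence a derivation of $p(g)$ substitutes only fragments of size at most $|g|$. Up to isomorphism, there are finitely many such instances. List them, apply them until no new atom appears, and check whether $p(g)$ has been obtained. □

## 3 Learning Regular FGS by Enumeration

A *positive presentation* of a nonempty target language $L_*$ is a sequence $g_1,g_2,\dots$ whose members are exactly the graphs of $L_*$. A learner outputs a hypothesis after each $g_n$. It may ask an oracle whether any ground term graph belongs to $L_*$.

Following [9], a class is *identifiable in the limit with polynomial time update by using membership queries from positive data* if one learner satisfies both conditions below, for every nonempty $L_*$ in the class and every positive presentation of it.

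- The $n$-th output is computed in time polynomial in $|g_1|+\dots+|g_n|$.
- From some point on, all outputs are one and the same hypothesis $H$, and $GL(H)=L_*$.

We next recall the class studied in [9]. Let $\mathcal G_{d,w}$ be the set of connected ground term graphs of degree at most $d$ and treewidth at most $w$. For fragments $c$ and $f$ with equally many ports, $c\odot f$ is their disjoint union with the ports identified in order, keeping the labels of $c$.

**Definition 3 (1-FCP).** A fragment $c$ is a *context* of a predicate $q$ of $(S,\delta,p)$ if $GL(S,\delta,q)$ consists exactly of the graphs $f\in\mathcal G_{d,w}$ such that

- each label of $\delta(q)$ occurs exactly once in $f$, and
- $c\odot[f,\sigma]\in GL(S,\delta,p)$, where $\sigma$ lists the vertices labeled $\delta(q)$.

The hypothesis has the *1-FCP* if every predicate has a context.

**Definition 4.** The class 1-FCP-$\mathcal{RFGSL}(d,w)$ consists of the languages $GL(H)\subseteq\mathcal G_{d,w}$ such that $H$ has the 1-FCP, its term graphs have treewidth at most $w$, and it is in *Chomsky normal form*. The last condition means that each rule has either an empty body and a head that is a single vertex or a single edge, or one or two body atoms and a head without edges.

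For treewidth, a hyperedge counts as a clique, so it has at most $w+1$ ports. In [9] the contexts are also subject to bounds. Omitting those bounds can only enlarge the class.

Hypotheses and graphs are finite objects, and the conditions of Definition 2 are decidable. We can therefore fix a computable list $H_1,H_2,\dots$ of all hypotheses and a computable list $G_1,G_2,\dots$ of all connected ground term graphs.

**Algorithm 1.** Learn_by_Enumeration

```
procedure Search:
    for i = 1, 2, 3, ... do
        announce H_i;  j := 1;
        while "G_j ∈ GL(H_i)" (by Lemma 1) and "G_j ∈ L_*" (by a query)
              have the same answer do
            j := j + 1;

on receiving g_n:
    run Search from its start for n machine steps;
    output the last completely announced hypothesis (H_1 if none);
```

The $n$ steps include all the work of Search: generating the lists, running the algorithm of Lemma 1, and writing queries and announcements.

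**Theorem 1.** *The class of all regular FGS languages is identifiable in the limit with polynomial time update by using membership queries from positive data. In particular, so is* 1-FCP-$\mathcal{RFGSL}(d,w)$ *for all $d,w\ge1$.*

*Proof.* The $n$-th update runs a fixed machine for $n$ steps and copies either $H_1$ or a hypothesis written during those steps. Since $n\le|g_1|+\dots+|g_n|$, it takes polynomial time.

Let $k$ be the least index with $GL(H_k)=L_*$. For each $i<k$, some $G_j$ lies in exactly one of $GL(H_i)$ and $L_*$, so the while loop for $H_i$ ends. The while loop for $H_k$ never ends. Thus Search completes the announcement of $H_k$ at some step $t$ and announces nothing afterwards. Its run does not depend on $n$, so the learner outputs $H_k$ for all $n\ge t$. □

*Remark 1.* For targets in 1-FCP-$\mathcal{RFGSL}(d,w)$, we may list only the hypotheses in Chomsky normal form with treewidth at most $w$, and then every output has that form. If the alphabets are not known in advance, we let both lists range over all finite alphabets of binary words. The proof is unchanged in both cases.

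## 4 Learning Regular FGS Without Delay

This section follows the dual approach to distributional learning [3,12], as do [9,10]. We phrase it in terms of valid rules, as Kanazawa and Yoshinaka do for strings [5,6], so that no table of constructions is needed. One counting argument bounds the numbers of predicates, rule tests and parser items. That count and the parsing method go back to Lautemann [7]; see also [2] and [10, Lemma 2.9].

Fix $\Sigma,\Lambda,d,w$, put $r=2w+2$, and let $L_*\in$ 1-FCP-$\mathcal{RFGSL}(d,w)$ be nonempty.

**Definition 5 (Piece).** A *piece* of a graph $g$ is a fragment $[f,\sigma]$ with $1\le|\sigma|\le r$ such that $f$ is a subgraph of $g$ and contains every edge of $g$ that meets a non-port vertex of $f$.

If $g=c\odot f$ and the number of ports is between $1$ and $r$, then $c$ is a piece of $g$. So is $f$, up to its port labels.

**Lemma 2.** *A graph $g\in\mathcal G_{d,w}$ with $N$ vertices has at most $rN^r2^{dr}$ pieces, and they can be listed in polynomial time.*

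*Proof.* Consider a piece with ports $\sigma$ and a component of $g-\sigma$. The piece contains either the whole component and all edges meeting it, or none of these. Since $g$ is connected, some edge joins the component to $\sigma$. Hence the piece is determined by $\sigma$ and a subset of the at most $dr$ edges meeting $\sigma$, and graph search recovers it from these data. □

Take new labels $s_1,\dots,s_r\notin\Sigma$. An *$\ell$-graph* is a connected graph in which each of $s_1,\dots,s_\ell$ occurs once and all other vertex labels lie in $\Sigma$. We regard it as a fragment with these $\ell$ vertices as ports. Let $\varepsilon$ be the empty fragment, so that $\varepsilon\odot f=f$ for every $0$-graph $f$.

Let $F_j$ consist of $\varepsilon$ and the pieces of $g_1,\dots,g_j$. We use each $c\in F_j$ with $\ell$ ports as a predicate with pointer $(s_1,\dots,s_\ell)$. The atom $c(f)$ is called *true* if $f$ is an $\ell$-graph and $c\odot f\in L_*$. Its truth can be decided with at most one query.

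A *candidate* over $F_j$ is a regular rule in Chomsky normal form, with predicates in $F_j$, whose head has at most $r$ vertices and has its non-pointer labels in $\Sigma$. Up to the names of variables and vertices, there are $O(|F_j|^3)$ candidates.

A *violation* of a candidate is an instance whose body atoms are all true and whose head is not. A candidate is *valid* if it has no violation. A finite set $D\subseteq L_*$ *refutes* a candidate if substituting pieces of graphs in $D$ for its variables, if any, gives a violation. We define two hypotheses, both with initial predicate $\varepsilon$ and with their rules written in a fixed order:

- $A_j$ consists of the valid candidates over $F_j$.
- $A_j(D)$ consists of the candidates over $F_j$ that $D$ does not refute.

**Lemma 3.**

1. *For every $j$, there is a finite $W_j\subseteq L_*$ such that $A_j(D)=A_j$ whenever $W_j\subseteq D$.*
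2. *For every $j$, $GL(A_j)\subseteq L_*$.*
3. *For some $j$, $GL(A_j)=L_*$.*

*Proof.* (1) Valid candidates are never refuted. For each invalid candidate, choose a violation, and for each of its body atoms $c(f)$ put $c\odot f$ into $W_j$. This graph is in $L_*$ and has $f$ as a piece, up to port labels. Substitution ignores those labels, so every $D\supseteq W_j$ refutes the candidate.

(2) By induction, valid rules derive only true atoms. If $\varepsilon(g)$ is true, then $g\in L_*$.

(3) Let $(S,\delta,p)$ define $L_*$ as in Definition 4. Delete the predicates with empty language, together with the rules that mention them. Do the same for predicates other than $p$ with empty pointer, which occur in no body. The languages of the remaining predicates do not change. Every head is a vertex, an edge, or a union of at most two hyperedges, so it has at most $r$ vertices. Consequently every pointer has length at most $r$.

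Choose a context $c_q$ for each $q$, taking $c_p=\varepsilon$ if $\delta(p)$ is empty. In every atom with predicate $q$, rename the labels $\delta(q)$ to $s_1,s_2,\dots$ in order. This only renames the ports of derivable graphs. We claim that now
$$q(f)\text{ is derivable}\iff c_q(f)\text{ is true}.\tag{$*$}$$

For $c_q=\varepsilon$ this is immediate. Otherwise it is Definition 3, provided that whenever $c_q(f)$ is true, $f$ obeys the bounds $d,w$ and has no old pointer label outside its ports. The bounds hold because $f$ embeds in $c_q\odot f\in L_*$.

To check the labels, note by induction that a graph derived for a predicate in the original system contains each label of that predicate's pointer once, and no other pointer label. In particular, the old pointer labels in a member of $L_*$ are those of $\delta(p)$, once each. Gluing $c_q$ to any graph derived for $q$ shows that all these occurrences already lie in $c_q$. So none lies outside the ports of $f$, and $(*)$ follows.

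Each $c_q\ne\varepsilon$ is a piece of a member of $L_*$, so some $F_j$ contains a copy of every $c_q$. By $(*)$, replacing each $q$ with $c_q$ turns every rule into a valid candidate. If $\delta(p)$ is empty, this gives $L_*\subseteq GL(A_j)$. Otherwise we also use the rule $\varepsilon(t)\leftarrow c_p(t')$, where $t$ and $t'$ are stars with the same variable and with port labels $\delta(p)$ and $(s_1,\dots,s_{|\delta(p)|})$, respectively. This candidate restores the original labels and is valid by $(*)$, so again $L_*\subseteq GL(A_j)$. Part (2) gives equality. □

**Algorithm 2.** Learn_from_Pieces

```
on receiving g_n:
    D := {g_1, ..., g_n};
    find the least j ≤ n with D ⊆ GL(A_j(D))  (j := n if none);
    output A_j(D);
```

**Theorem 2.** *For fixed $d,w\ge1$, Algorithm 2 identifies* 1-FCP-$\mathcal{RFGSL}(d,w)$ *in the limit with polynomial time update by using membership queries from positive data.*

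*Proof.* By Lemma 3, there is a least $k$ with $GL(A_k)=L_*$, and for each $j<k$ there is a graph $y_j\in L_*\setminus GL(A_j)$. Once $n\ge k$ and $D$ contains $W_1\cup\dots\cup W_k\cup\{y_1,\dots,y_{k-1}\}$, every $j<k$ fails the test and $k$ passes it. From then on the output is $A_k$.

By Lemma 2, there are polynomially many candidates, and each is tested on polynomially many choices of at most two pieces. Thus all $A_j(D)$ with $j\le n$ are computed in polynomial time.

It remains to test $g\in GL(A_j(D))$ for $g\in D$. In an instance of a rule, each body graph embeds in the head graph. Its non-port vertices gain no edges there and are not ports of the head. Hence a derivation of $\varepsilon(g)$ places each of its body graphs in $g$ as a piece, up to port labels. It therefore suffices to derive pairs (predicate, piece of $g$), and the pair $(\varepsilon,g)$, until no new pair appears.

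To apply a rule, try every injective placement in $g$ of the vertices and the possible edge of its head, respecting incidence and all labels other than the $s_i$. For the body atoms, try all derived pairs with the required predicates and the placed ports. Require that the chosen pieces share no edge, and that no non-port vertex of one lies in the other or in the placed head. The union of the pieces and the placed head is then a copy of the instantiated head, with the placed $s_i$-vertices as ports. Record it if it is a piece, or if it is $g$ and the head predicate is $\varepsilon$.

A head has at most $r$ vertices and a body has at most two atoms, so each round takes polynomial time. There are polynomially many pairs, and hence polynomially many rounds. □

## 5 Conclusions

We have shown that the learnability theorem of [9] follows from the decidability of membership alone, and that it holds for all regular FGS languages. Like the original theorem, Theorem 1 bounds the time of each update but not the number of updates before convergence, and we make no claim that Algorithm 1 is practical. The degree bound, the bound on ports and the 1-FCP come into play when hypotheses are to be built from the examples, as in Algorithm 2.
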